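# Recovering the Ideal Feature Space: Optimal Purification and Kernel Estimation under Local Depolarising Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise distorts the feature space in which a quantum kernel method classifies. The cross-kernel margin measures a classifier against the ideal feature space, but it does not say what it costs to reach that space from noisy states. In this work, we determine this cost for local depolarising noise. Let each qubit of an unknown pure $N$-qubit state suffer a uniformly random Pauli error with fixed probability $0<p<3/4$, and set $\lambda=1-4p/3$ and $\kappa=(1+\lambda)/(2\lambda^2)$. For all sufficiently large $N$, we prove that $\Theta(\kappa^N/\delta)$ copies are necessary and sufficient to restore the state to infidelity $\delta$. Likewise, $\Theta(\kappa^N/\zeta^2)$ copies are necessary and sufficient to estimate an ideal kernel element to error $\zeta$. Up to constants, restoring an arbitrary state is therefore no harder than restoring a GHZ state with one unknown phase. The same factor $\kappa^N$ governs the training of a classifier whose cross-kernel margin matches the ideal margin. It also follows that, in the worst case, kernel estimation is exponentially more costly under local noise than under global noise with the same survival probability.

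## 1 Introduction

A quantum kernel-assisted support vector machine (QSVM) separates data according to the overlaps of their feature states [2]. On a real device these states are noisy, so the classifier is trained in the wrong geometry.

Govender and Sinayskiy [1] proposed to evaluate the resulting dual solution in the ideal geometry, and called the outcome the *cross-kernel margin*. They bounded its deviation from the ideal margin after training. They also compared local and global depolarising noise at equal survival probability. Their simulations suggested that local noise is more harmful, although they regarded this evidence as inconclusive.

Both parts of their study lead to one question: how many noisy copies does any procedure need in order to recover the ideal geometry? Under global noise, the ideal state remains the leading eigenvector of the noisy state, and the theory of purity amplification applies. Local noise changes the eigenvectors, so that theory no longer identifies the correct state.

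In this work, we answer the question for arbitrary pure states and every nontrivial noise rate. The cost is governed by

$$\kappa=\frac{1-2p/3}{(1-4p/3)^2}=1+2p+O(p^2)$$

per qubit, with no additional factor depending on $N$. Our main protocol outputs the ideal state itself, so it can precede any algorithm that consumes clean copies. For $p<0.26$ we have $\kappa<2$, and it uses exponentially fewer copies than tomography would need even without noise.

Sections 2 and 3 review earlier work and fix the model. Section 4 proves the lower bounds, and Section 5 uses them to compare the two noise models. Section 6 proves the matching upper bounds and applies them to the cross-kernel margin. Section 7 concludes, and three longer derivations appear in the appendices.

## 2 Literature Review

Purification of depolarised qubits was optimised by Cirac, Ekert and Macchiavello [3]. Li et al. [4] treated global depolarising noise in any dimension, and non-asymptotic bounds for preparing eigenvectors followed in [5, 6]. These results return an eigenvector of the noisy state, which under local noise is generally not the ideal state.

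Probabilistic error cancellation [7] inverts the noise at the level of expectation values. Its variance overhead is $((3-\lambda)/(2\lambda))^{2N}$ for each noisy $N$-qubit state. The closest earlier upper bound for recovering the state itself is due to Wei et al. [8]. They extended density matrix exponentiation [9] to the inverse of a noise channel. Their general bound for one such exponentiation carries the same factor, whose base is $1+4p+O(p^2)$ and exceeds $\kappa$ for every $p$. The two-register operators $J_g$ used below are their Hamiltonians.

For lower bounds, Arunachalam et al. [10] showed that learning certain locally depolarised phase states takes $\Omega(\lambda^{-N})$ copies. Cotler, Gong and Kannan [11] proved exponential lower bounds for other learning tasks with noisy inputs. Our lower bound combines the familiar fragility of GHZ states with a two-point form of Marvian's argument against coherence distillation [12]. The main contribution is that this simple lower bound can be attained for all states.

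Several other tools are borrowed. Extrapolation in the noise rate is standard in error mitigation [7], and its complex-analytic treatment follows work on population recovery [13, 14]. Our contour integral is a Carleman-type formula [15]. Our variance expansions are operator versions of Hoeffding's decomposition, as used for state certification in [16].

To the best of our knowledge, the optimal exponent under local noise had not been determined for either purification or kernel estimation.

## 3 Preliminaries

We write $\psi=|\psi\rangle\langle\psi|$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change between occurrences.

### 3.1 QSVM Theory

Consider feature states $\psi_1,\dots,\psi_m$ with labels $y_i=\pm1$ and ideal kernel $K_{ij}=\mathrm{Tr}(\psi_i\psi_j)$. A dual vector $\alpha\ge0$ with $\sum_i\alpha_iy_i=0$ defines the weight operator $W(\alpha)=\sum_i\alpha_iy_i\psi_i$.

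We use the hard-margin formulation on separable data. If $\alpha^*$ is an ideal solution and $\tilde\alpha$ is obtained from noisy data, the ideal and cross-kernel margins are

$$\gamma_0=1/\|W(\alpha^*)\|_2,\qquad \gamma_\times=1/\|W(\tilde\alpha)\|_2 .$$

Let $\mathcal Z$ be the set of vectors $z\ge0$ whose entries sum to one within each class. The nearest-point form of the SVM [17] states that

$$4\gamma_0^2=\min_{z\in\mathcal Z}\|W(z)\|_2^2,\qquad \alpha^*=z^*/(2\gamma_0^2),\tag{1}$$

where $z^*$ is a minimiser.

### 3.2 Depolarising Noise Models

The weight $|P|$ of a Pauli string is its number of non-identity factors. For a function $g$, let $\mathcal M_g$ be the linear map $P\mapsto g(|P|)P$. We write $\mathcal D_z$ when $g(w)=z^w$.

Local depolarising noise of rate $p\in(0,3/4)$ is $\mathcal D_\lambda$ with $\lambda=1-4p/3$. Throughout,

$$\rho=\mathcal D_\lambda(\psi),\qquad h=\frac{1+\lambda}2,\qquad s=1-p=\frac{1+3\lambda}4,\qquad \kappa=\frac h{\lambda^2}.$$

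Direct expansion and the AM–GM inequality give

$$h^2<s,\qquad s^{-2}\le\lambda^{-3/2}<\kappa.\tag{2}$$

We also use the bounds

$$\|\rho\|\le h^N,\qquad \mathcal D_\mu(Y)\succeq\Big(\frac{1+3\mu}4\Big)^NY\succeq\mu^{3N/4}Y,\tag{3}$$

where $Y\succeq0$ and $0\le\mu\le1$. For the first, expand over the set $A$ of qubits that are not replaced by $I/2$. For any state $\tau$,

$$\mathrm{Tr}(\tau\rho)=\sum_A\lambda^{|A|}\Big(\frac{1-\lambda}2\Big)^{N-|A|}\mathrm{Tr}(\tau_A\psi_A)\le h^N.$$

The second follows by keeping only the identity Kraus operator.

Global noise with the same survival probability, as in [1], maps $\psi$ to $s^N\psi+(1-s^N)I/2^N$.

### 3.3 Access Model

A procedure knows $N$ and $p$, receives independent noisy copies, and may apply any quantum channel to them. It has no other access to the feature states. We consider two costs.

- $n_{\rm pur}(N,\delta)$ is the least $n$ for which one channel maps $\rho^{\otimes n}$ to a state $\tau$ with $\langle\psi|\tau|\psi\rangle\ge1-\delta$, for every pure $\psi$. Postselection is not allowed.
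- $n_{\rm ker}(N,\zeta)$ is the least number of noisy copies of each of $\psi,\psi'$ from which $\mathrm{Tr}(\psi\psi')$ can be estimated within $\zeta$ with probability at least $2/3$, for all pure $\psi,\psi'$.

## 4 Limits on Recovery

In this section, we obtain lower bounds from the states

$$|\psi_\theta\rangle=\big(|0^N\rangle+e^{2i\theta}|1^N\rangle\big)/\sqrt2 .$$

**Proposition 1.** *For $0<\delta,\zeta\le1/9$, we have $n_{\rm pur}(N,\delta)\ge c\kappa^N/\delta$ and $n_{\rm ker}(N,\zeta)\ge c\kappa^N/\zeta^2$.*

*Proof.* The divergence $\chi^2(\sigma\|\tau)=\mathrm{Tr}[(\sigma-\tau)^2\tau^{-1}]$ does not increase under channels [18]. The quantity $1+\chi^2$ is multiplicative under tensor products, and $\|\sigma-\tau\|_1^2\le\chi^2$ by Cauchy–Schwarz.

The state $\rho_\theta=\mathcal D_\lambda(\psi_\theta)$ has full rank. It is the direct sum of a fixed diagonal matrix and the block

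$$\frac12\begin{pmatrix}q&\lambda^Ne^{-2i\theta}\\ \lambda^Ne^{2i\theta}&q\end{pmatrix},\qquad q=h^N+(1-h)^N.$$

Hence $\chi^2(\rho_\theta\|\rho_{\theta'})=4q\lambda^{2N}\sin^2(\theta-\theta')/(q^2-\lambda^{2N})$. Since $q-\lambda^N\ge(1-\lambda/h)h^N$, we obtain

$$\chi^2(\rho_\theta^{\otimes n}\|\rho_{\theta'}^{\otimes n})\le\exp\!\big(Cn\kappa^{-N}\sin^2(\theta-\theta')\big)-1.\tag{4}$$

For purification, take $\sin\theta=3\sqrt\delta$, and let $\tau_0,\tau_\theta$ be the outputs for $\psi_0,\psi_\theta$. Each is within $\sqrt\delta$ of its target in operator norm. The vector $u=|\psi_{\pi/2}\rangle$ therefore satisfies

$$\langle u|\tau_0|u\rangle\le\delta,\qquad \|(\tau_\theta-\tau_0)u\|\ge\sin\theta-2\sqrt\delta=\sqrt\delta.$$

Since $\|(\tau_\theta-\tau_0)u\|^2\le\chi^2(\tau_\theta\|\tau_0)\langle u|\tau_0|u\rangle$, the divergence of the outputs is at least one. Equation (4) gives the first bound.

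For kernel estimation, the overlaps of $\psi_0$ with $\psi_{\pi/4\pm2\zeta}$ differ by $\sin4\zeta>2\zeta$. An estimator distinguishes these cases with probability at least $2/3$, and (4) gives the second bound. ∎

## 5 Comparing the Costs of Global and Local Noise

We now show that matched global noise is exponentially cheaper to undo. Put $S=s^N$, take $n$ globally depolarised copies of each of $\psi,\psi'$, and measure the average of the $n^2$ swap operators between the two groups, as in [16]. Its mean is $S^2\mathrm{Tr}(\psi\psi')+(1-S^2)2^{-N}$.

Disjoint swaps are uncorrelated. For two swaps sharing one register, the covariance is the variance of $S\psi$ or $S\psi'$ in the state of that register, which is at most $S^2$. The total variance is thus at most $2S^2/n+1/n^2$. By Chebyshev's inequality, $O(s^{-2N}/\zeta^2)$ copies suffice.

By Proposition 1, the worst-case cost under local noise is larger by a factor of at least $c(\kappa s^2)^N$. Equation (2) shows that $\kappa s^2>1$ for every $p$. This proves a worst-case form of the ordering suggested in [1]. The gap is small at low noise, since $\ln(\kappa s^2)=\tfrac59p^2+O(p^3)$.

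## 6 Optimal Recovery Framework

In this section, we show that the lower bounds of Section 4 are attained.

**Theorem 2 (optimal purification).** *Fix $0<p<3/4$. For all $N\ge1$ and $0<\delta\le1/9$,*

$$c\,\kappa^N/\delta\le n_{\rm pur}(N,\delta)\le\kappa^N(2/\delta)^C.$$

*If $N\ge(2/\delta)^C$, then $n_{\rm pur}(N,\delta)\le C\kappa^N/\delta$.*

**Theorem 3 (optimal kernel estimation).** *Fix $0<p<3/4$. For all $N\ge1$ and $0<\zeta\le1/9$,*

$$c\,\kappa^N/\zeta^2\le n_{\rm ker}(N,\zeta)\le\kappa^N(2/\zeta)^C.$$

*If $N\ge(2/\zeta)^C$, then $n_{\rm ker}(N,\zeta)\le C\kappa^N/\zeta^2$.*

Inverting the noise on $n$ copies produces an error of variance at most $\kappa^N/n$ in each direction, but there are exponentially many directions. We remove almost all of them with a filter that retains $\psi$. The filter comes from extrapolating only part of the way to zero noise, which is exponentially cheaper than full inversion.

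### 6.1 Coherent Estimators

An *estimator* is an operator $\hat X$, independent of $\psi$, on an $N$-qubit work register and a batch of noisy copies. For the analysis only, let $|\Omega\rangle$ purify the batch. The *mean* is the operator $X=\langle\Omega|\hat X|\Omega\rangle$ on the work register. The *fluctuation map* is

$$\Xi(Y)=\mathrm{Tr}_{\rm batch}\big[(\hat X-X)(Y\otimes|\Omega\rangle\langle\Omega|)(\hat X-X)^\dagger\big],$$

where the trace includes the purifying system. The same expression with $\hat X$ in place of $\hat X-X$ equals $XYX^\dagger+\Xi(Y)$.

We say that $\hat X$ has *variance at most $\epsilon$* if $\mathrm{Tr}\,\Xi(Y)\le\epsilon\,\mathrm{Tr}\,Y$ for all $Y\succeq0$. It is *$\epsilon$-diffuse* if, in addition, $\|\Xi(Y)\|\le\epsilon h^N\,\mathrm{Tr}\,Y$.

Factors in a product of estimators always use disjoint batches, so their means multiply. The fluctuation map of a product is a sum of *words*. A word selects, for each factor, either its *mean letter* $Y\mapsto XYX^\dagger$ or its *noise letter* $\Xi$. It contains at least one noise letter, and its letters are composed in the order in which the factors act.

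Bounding the operator norm at the last noise letter of each word gives the following rule.

> **Product rule.** A product of $r$ estimators that are $\epsilon$-diffuse, with means of norm at most $A$ where $A\ge1$, is $A^{2r}((1+\epsilon)^r-1)$-diffuse.

A mean letter converts a bound on the operator norm into a bound on the trace:

$$\mathrm{Tr}(XYX^\dagger)\le\|X\|_2^2\,\|Y\|.\tag{5}$$

For real $g$, define

$$J_g=2^{-N}\sum_Pg(|P|)\,P\otimes P,\qquad L_g=\max\Big\{\|J_g\|,\ \max_{0\le w\le N}|g(w)|\Big\}.$$

Let $\hat X_g$ be the average of $J_g$ acting between the work register and each of $n$ copies. It is Hermitian and has mean $\mathcal M_g(\rho)$. Fluctuations from distinct copies are orthogonal, so for $Y\succeq0$,

$$\Xi(Y)\preceq\Phi_g(Y)/n,\qquad \Phi_g(Y)=\mathrm{Tr}_2[J_g(Y\otimes\rho)J_g].$$

On the copy, $\langle u|J_g|v\rangle=\mathcal M_g(|v\rangle\langle u|)$. By (3),

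$$\langle u|\Phi_g(|v\rangle\langle v|)|u\rangle\le h^N\|\mathcal M_g(|v\rangle\langle u|)\|_2^2.\tag{6}$$

Thus $\hat X_g$ is $(L_g^2/n)$-diffuse.

Let $\hat H$ be the estimator for $g(w)=\lambda^{-w}$. It has mean $\psi$, and we claim that it is $(\lambda^{-2N}/n)$-diffuse. The operator-norm condition follows from (6).

For the trace condition, put $b=\lambda^{-1}-1$ and $a=\lambda^{-2}-b^2/4$, so that $0\le b\le a$. If $\mathsf S$ swaps two qubits, then $J_g=(\lambda^{-1}\mathsf S-bI/2)^{\otimes N}$. Squaring and moving the noise onto this operator gives, for a unit vector $v$,

$$\mathrm{Tr}\,\Phi_g(|v\rangle\langle v|)=\mathrm{Tr}\big[(|v\rangle\langle v|\otimes\psi)(aI-b\mathsf S)^{\otimes N}\big].$$

The partial transpose of $aI-b\mathsf S$ has eigenvalues $a$ and $a-2b$. Transposing the second register therefore bounds this trace by $a^N\le\lambda^{-2N}$, as claimed.

### 6.2 Extrapolating to Weak Noise

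The following result is derived in Appendix A.

**Lemma 4.** *There are $\beta>3/4$ and $1<\kappa_1<\kappa$, depending only on $p$, with the following property. For every $N$ and $0<\vartheta<1$, set $\mu=\vartheta^{1/N}$. Then some real function $g$ satisfies*

$$|g(w)\lambda^w-\mu^w|\le\vartheta^\beta\quad(0\le w\le N),\qquad L_g^2\le C\kappa_1^N\vartheta^{-C}.$$

For this $g$, write $\hat G=\hat X_g$, denote its mean by $G$, and put $G_0=\mathcal D_\mu(\psi)$. Orthogonality of Pauli strings and (3) give

$$\|G-G_0\|_2\le\vartheta^\beta,\qquad G_0\succeq\vartheta^{3/4}\psi.\tag{7}$$

Since $\beta>3/4$, the extrapolation error is much smaller than the surviving weight of $\psi$ when $\vartheta$ is small.

### 6.3 An Estimator of the Ideal State

Set $\kappa_2=\sqrt{\kappa_1\kappa}<\kappa$.

**Proposition 5.** *Let $0<\delta<1$ and let $n_H$ be a positive integer. There is a Hermitian estimator $\hat M$ on at most $n_H+\kappa_2^N(2/\delta)^C$ copies, with $\|M-\psi\|\le C\sqrt\delta$ and variance at most*

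$$C\big(\delta+\Lambda\kappa^N/n_H\big).$$

*One may always take $\Lambda=(2/\delta)^C$, and one may take $\Lambda=1$ when $N\ge(2/\delta)^C$.*

*Proof.* Choose $\vartheta$ with $\vartheta^{\beta-3/4}=\delta^2/8$. Let $r$ be the least even integer with $r\ge\vartheta^{-3/4}/\delta$. Then $r\vartheta^\beta\le\delta/2$, and both $r$ and $1/\vartheta$ are at most $(2/\delta)^C$. Define

$$\hat Q=I-(I-\hat G_r)\cdots(I-\hat G_1),\qquad Q=I-(I-G)^r,\qquad Q_0=I-(I-G_0)^r.$$

By (7), $\|I-G\|^r\le2$. Since $r$ is even, $\|Q\|\le1$. Telescoping gives $\|Q-Q_0\|_2\le\delta$, and $\|Q_0\|_2^2\le\mathrm{Tr}\,Q_0\le r$. Hence $\|Q\|_2^2\le4r$. The filter retains $\psi$, because

$$\|(I-Q_0)|\psi\rangle\|^2\le\vartheta^{-3/4}\max_{0\le x\le1}x(1-x)^{2r}\le\delta.\tag{8}$$

Fix a constant integer $k$ with $(\kappa_1/\kappa_2)^k\le h$. By Lemma 4 and the product rule, $\kappa_2^N(2/\delta)^C$ copies make $\hat Q$ $\epsilon$-diffuse with

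$$\epsilon=\frac{\delta}{kr}\Big(\frac{\kappa_1}{\kappa_2}\Big)^N.$$

Let $\hat H$ use $n_H$ copies, and consider

$$\hat M_0=\hat Q_{2k}\cdots\hat Q_{k+1}\,\hat H\,\hat Q_k\cdots\hat Q_1.$$

Its mean $Q^k\psi Q^k$ is within $C\sqrt\delta$ of $\psi$, by (8).

To bound the variance, take an input of trace one and put $\eta=\kappa^N/n_H$. Words without the noise letter of $\hat H$ contribute at most $(1+\epsilon)^{2k}-1\le2\delta$.

For the remaining words, first sum over the initial $k$ letters and apply the noise letter of $\hat H$. Since $(1+\epsilon)^k\le2$, the result $Y$ satisfies

$$\|Y\|\le2\eta,\qquad \mathrm{Tr}\,Y\le2\eta h^{-N}.$$

There are three cases for the final $k$ letters.

1. If all are noise letters, the contribution is at most $\epsilon^k\,\mathrm{Tr}\,Y\le2\eta$.
2. Suppose that $j$ are noise letters, where $1\le j<k$. If $j'$ of them precede the first mean letter, that letter receives an operator of norm at most $2\eta\epsilon^{j'}$. By (5), the word contributes at most $8r\eta\epsilon^j$. These words sum to at most $8r\eta((1+\epsilon)^k-1)\le16\eta$.
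3. If all are mean letters, the contribution is at most $\mathrm{Tr}(QYQ)$. By (6), this is at most $2\eta\Sigma$, where

$$\Sigma=\max_{\|v\|=1}\sum_u\big\|\mathcal P\big(|v\rangle\langle u|Q\big)\big\|_2^2,\qquad \mathcal P=\lambda^N\mathcal D_{1/\lambda},\tag{9}$$

and $u$ runs over an orthonormal basis.

The map $\mathcal P$ is a Hilbert–Schmidt contraction, so $\Sigma\le4r$. Appendix B proves that $\Sigma\le C$ when $N\ge(2/\delta)^C$.

Finally, $\hat M_0^\dagger$ is the same construction with its batches relabelled. Thus $\hat M=(\hat M_0+\hat M_0^\dagger)/2$ obeys the same bounds. ∎

### 6.4 Proofs of the Main Theorems

To use $\hat M$, we need a state with constant overlap with $\psi$. A single noisy copy has exponentially small overlap. Appendix C supplies a better starting state.

**Proposition 6.** *There is a channel on at most $C\kappa^N$ copies whose output $\tau$ satisfies $\langle\psi|\tau|\psi\rangle\ge c$ for every pure $\psi$.*

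*Proof of Theorem 2.* The lower bound is Proposition 1. We prove the upper bounds for all $0<\delta<1$.

Let $\hat E$ be the spectral projector of $\hat M$ for $[1/2,\infty)$. The spectral theorem gives

$$\|(\hat E-e)y\|\le2\|(\hat M-e)y\|,\qquad e\in\{0,1\}.$$

Apply this with $e=1$ to $|\psi\rangle|\Omega\rangle$, and with $e=0$ to $|v\rangle|\Omega\rangle$ for $v\perp\psi$. For any $0<\delta'<1$, Proposition 5 then yields a projector with

$$\|(\hat E-\psi)|v\rangle|\Omega\rangle\|\le\sqrt{\delta'}\,\|v\|\quad\text{for all }v.$$

This test uses at most $\kappa^N(2/\delta')^C$ copies. Since $\kappa_2<\kappa$, it uses at most $C\kappa^N/\delta'$ copies when $N\ge(2/\delta')^C$.

Test a candidate of fidelity at least $f$, and output it if it is accepted. Otherwise repeat with fresh copies, giving an arbitrary output after $R$ rejections.

In each round, the accepted component orthogonal to $\psi$ has weight at most $\delta'$. Rejection has probability at most $(\sqrt{1-f}+\sqrt{\delta'})^2$. The final infidelity is therefore at most

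$$R\delta'+\big(\sqrt{1-f}+\sqrt{\delta'}\big)^{2R}.\tag{10}$$

First take candidates from Proposition 6, with $R=\lceil C\ln(2/\delta)\rceil$ and $\delta'=c\delta/R$. Equation (10) gives infidelity at most $\delta$ at cost $\kappa^N(2/\delta)^{C_0}$, for a constant positive integer $C_0$.

For the sharp bound, use this protocol to prepare candidates of infidelity $\delta_1=\frac14(\delta/2)^{1/C_0}$. Each costs $O(\kappa^N/\delta)$ copies. Take $R=C_0$ and $\delta'=\delta/(8C_0)\le\delta_1$. Then (10) is at most $\delta/8+\delta/2$. For $N\ge(2/\delta)^C$, the total cost is $O(\kappa^N/\delta)$. ∎

*Proof of Theorem 3.* The lower bound is Proposition 1. For the upper bound, construct estimators $\hat M,\hat M'$ for $\psi,\psi'$, taking $\delta=c\zeta^2$ and $n_H=\lceil\Lambda\kappa^N\rceil$ in Proposition 5. Their variances are at most $C$.

Prepare $\tau$ by Proposition 6, and let $f=\langle\psi|\tau|\psi\rangle\ge c$. In separate runs, measure $\hat M$ and the Hermitian part of $\hat M_2\hat M'\hat M_1$, with $\tau$ in the work register. Their expectations are within $C\sqrt\delta$ of $f$ and $f\,\mathrm{Tr}(\psi\psi')$, respectively. The word expansion bounds both second moments by $C$.

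By Chebyshev's inequality, the ratio of their averages over $C/\zeta^2$ runs has the required accuracy. Each run costs at most $\kappa^N(2/\zeta)^C$ copies, or $C\kappa^N$ copies when $N\ge(2/\zeta)^C$. ∎

### 6.5 Application: The Cross-Kernel Margin

**Corollary 7.** *Let $0<\varepsilon\le1/2$ and $0<\gamma\le1/4$. Consider $m$ training states with $\gamma_0\ge\gamma$. From $m^2\ln m\cdot\kappa^N(2/(\varepsilon\gamma))^C$ noisy copies, one can find, with probability at least $2/3$, a dual vector satisfying*

$$\|W(\tilde\alpha)-W(\alpha^*)\|_2\le\varepsilon\|W(\alpha^*)\|_2,\qquad\text{and hence}\qquad|\gamma_0/\gamma_\times-1|\le\varepsilon.$$

*Any procedure guaranteeing the second inequality with probability at least $2/3$ needs $c\kappa^N/\gamma^2$ copies, even for $m=2$.*

*Proof.* By Theorem 3 and median amplification, estimate every entry of $K$ within $\zeta=\varepsilon^2\gamma^2/16$. The objective in (1) changes by at most $4\zeta$ on $\mathcal Z$. Let $\tilde z$ minimise the estimated objective, call its value $4\tilde\gamma^2$, and set $\tilde\alpha=\tilde z/(2\tilde\gamma^2)$. Then $|\tilde\gamma^2-\gamma_0^2|\le\zeta$.

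Since $W(z^*)$ is the point of least norm in a convex set,

$$\|W(\tilde z)-W(z^*)\|_2^2\le\|W(\tilde z)\|_2^2-\|W(z^*)\|_2^2\le8\zeta.$$

The relative error in the weight operator is thus at most $\frac{16}{15}\frac{\varepsilon}{\sqrt8}+\frac{\varepsilon^2}{15}\le\varepsilon$.

For the converse, give $\psi_0$ and $\psi_\theta$ opposite labels, so that $\gamma_0=\sin\theta/\sqrt2$. Every dual vector has the form $(t,t)$, and $\gamma_0/\gamma_\times=2\gamma_0^2t$. No value of $t$ is successful for both $\gamma_0=\gamma$ and $\gamma_0=2\gamma$. The procedure must distinguish these cases, and (4) gives the bound. ∎

## 7 Conclusion

We determined the worst-case number of copies needed to undo local depolarising noise on a pure state. Purification, ideal kernel estimation and recovery of the ideal margin are all governed by the factor $\big((1+\lambda)/(2\lambda^2)\big)^N$. For the first two tasks, we also obtained the optimal dependence on accuracy once $N$ exceeds a polynomial in the inverse accuracy.

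The results concern one layer of noise of known rate, followed by noiseless processing. They count copies and make no claim about gate complexity, and their constants depend on $p$. Efficient implementations and noise between encoding layers are natural directions for further study.

## Appendix A: Derivation of the Extrapolation Formula

Here we prove Lemma 4. For $g(w)=z^w$ with complex $z$, the operator $J_g$ is the $N$-th tensor power of a normal operator with eigenvalues $(1+z)/2$ and $(1-3z)/2$.

If $\mu<h$, take $z=\mu/\lambda$. The error is zero, and $L_g\le(2/\lambda)^N\le\vartheta^{-C}$. We therefore assume $\mu\ge h$.

Let $\Gamma$ be the circle $|z-\frac12|=\frac12$. On it, put $x=|z|^2=\mathrm{Re}\,z\in[0,1]$. Then $|1+z|^2=|1-3z|^2=1+3x$, so

$$\|J_{w\mapsto z^w}\|=\Big(\frac{1+3x}4\Big)^{N/2}.\tag{A1}$$

Define

$$b=\frac\lambda3,\qquad B(\xi)=\frac{\xi-b}{1-b\xi},\qquad \alpha_0=\frac34\cdot\frac{1-b}{1+b}.$$

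**A scalar inequality.** We first show that

$$\max_{z\in\Gamma}\frac{1+3x}4\,|B(\lambda z)|^{-2\alpha_0}<\kappa.\tag{A2}$$

With $d=1-(1-\lambda^2/3)^2$, we have $|B(\lambda z)|^2=\lambda^2(1+3x)/(9(1-dx))$. Up to a constant, the logarithm of the expression in (A2) is

$$(1-\alpha_0)\ln(1+3x)+\alpha_0\ln(1-dx).$$

This function is concave. Its derivative at $x=1$ is nonnegative exactly when $(5+\lambda)(3-\lambda^2)^2\ge12(3-\lambda)$. That inequality holds because $3-\lambda^2\ge3-\lambda$ and $(5+\lambda)(3-\lambda)\ge12$.

The maximum is therefore at $x=1$, and (A2) is equivalent to

$$R(\lambda):=\frac{2(3+\lambda)}{3(3-\lambda)}\ln\kappa-\ln\frac{3-\lambda^2}{2\lambda}>0.$$

Since $R(1)=0$, it suffices to prove $R'<0$ on $(0,1)$. Differentiation turns this into

$$\ln\kappa<\frac{(1-\lambda)(3-\lambda)(9+21\lambda+15\lambda^2-\lambda^3)}{12\lambda(1+\lambda)(3-\lambda^2)}.\tag{A3}$$

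For $y\ge1$, differentiation verifies the bounds

$$\ln y\le\frac{(y-1)(y+5)}{2(2y+1)},\qquad \ln y\le\frac{y-y^{-1}}2.$$

Apply the first at $y=1/\lambda$ and the second at $y=h/\lambda$. Their sum gives

$$\ln\kappa\le\frac{(1-\lambda)(4+19\lambda+13\lambda^2)}{4\lambda(1+\lambda)(2+\lambda)}.$$

After clearing denominators, (A3) follows from

$$18-36\lambda-3\lambda^2+45\lambda^3+23\lambda^4+\lambda^5>0.$$

This polynomial is at least $18-39\lambda+45\lambda^3$, and $9+9+45\lambda^3\ge45\lambda$ by AM–GM. This proves (A2).

By continuity and (2), there are $\alpha>\alpha_0$ and $\kappa_1\in[\lambda^{-3/2},\kappa)$ such that the maximum in (A2), with $\alpha$ replacing $\alpha_0$, is at most $\kappa_1$. Set

$$\beta=\alpha\frac{1+b}{1-b}>\frac34,\qquad k=\lceil\alpha N\rceil.$$

**The contour integral.** Consider

$$F_w(\xi)=\xi^w\,\frac{B(\mu)^k}{B(\xi)^k}\,\frac{1-\mu^2}{(\xi-\mu)(1-\mu\xi)},\qquad g(w)=-\frac{\lambda^{-w}}{2\pi i}\oint_{\lambda\Gamma}F_w(\xi)\,d\xi.$$

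The poles of $F_w$ in the unit disc are $b$ and $\mu$. Only $b$ lies inside $\lambda\Gamma$, and its residue is real, so $g$ is real. The residue at $\mu$ is $\mu^w$.

On the unit circle, $|B|=1$, and the last factor of $F_w$, multiplied by $d\xi/(2\pi i)$, is the Poisson probability measure. The residue theorem gives

$$|\mu^w-g(w)\lambda^w|\le B(\mu)^k.$$

By convexity of $\operatorname{artanh}$,

$$-\ln B(\mu)=2\operatorname{artanh}\Big(\frac{1+b}{1-b}\cdot\frac{1-\mu}{1+\mu}\Big)\ge-\frac{1+b}{1-b}\ln\mu.$$

Hence $B(\mu)^k\le\vartheta^\beta$, as required.

It remains to bound $L_g$. On $\lambda\Gamma$ we have $|\xi-\mu|\ge h-\lambda$ and $|1-\mu\xi|\ge1-\lambda$. Thus $g(w)=\int_\Gamma z^w\,d\nu(z)$ for a complex measure with $d|\nu|\le C|B(\lambda z)|^{-\alpha N}|dz|$. Our choice of $\kappa_1$ gives

$$\int_\Gamma\Big(\frac{1+3x}4\Big)^{N/2}d|\nu|\le C\kappa_1^{N/2}.$$

By (A1), this bounds $\|J_g\|$. It also bounds $|g(w)|$ for $w\ge3N/4$, because $x^{3/4}\le(1+3x)/4$. For smaller $w$, the approximation just proved gives $|g(w)|\le2\lambda^{-3N/4}\le2\kappa_1^{N/2}$. ∎

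## Appendix B: Derivation of the Dimension-Free Variance Bound

Here we show that the quantity $\Sigma$ in (9) is at most $C$ when $N\ge(2/\delta)^C$. We write $\omega$ for nonnegative quantities bounded by $(2/\delta)^C/\sqrt N$. Taking the threshold on $N$ large enough makes all of them, and their products with $r$, at most one.

Let $\phi_i$ be orthonormal eigenvectors of $G_0$ spanning the eigenspaces with eigenvalues $x_i\ge r^{-2}$. There are at most $r^2$ of them. Since $1-(1-x)^r\le rx$, the squares of the eigenvalues of $Q_0$ on the remaining eigenspaces sum to at most one. Since also $\|Q-Q_0\|_2\le1$, it suffices to prove

$$\sum_i\|\mathcal P(|v\rangle\langle\phi_i|)\|_2^2\le C\qquad(\|v\|=1).\tag{B1}$$

Write $G_0=\sum_P\pi_PP\psi P$. Under $\pi$, the sites are independently non-identity with probability $q=\frac34(1-\mu)\le\ln(1/\vartheta)/N$. Define

$$c_{iP}=\frac{\langle\phi_i|P|\psi\rangle}{x_i},\qquad F_i=\sum_P\pi_Pc_{iP}P,\qquad R_i=\sum_P\pi_Pc_{iP}(-1)^{|P|}P.$$

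Then $\langle\phi_i|=\langle\psi|F_i$ and $|c_{iP}|\le r^2$.

**Moving an operator from right to left.** We claim that, for every operator $X$,

$$\|\mathcal P(XF_i-R_iX)\|_2\le\omega\|X\|_2.\tag{B2}$$

Let $E_l$ project onto the span of Pauli strings that are the identity at site $l$. The map $\mathcal P$ multiplies a string with $j$ identity factors by $\lambda^j$. Since $\sup_jj\lambda^{2j}<\infty$,

$$\sum_l\|\mathcal PE_lX\|_2^2\le C\|X\|_2^2,\qquad \Big\|\mathcal P\sum_lE_lZ_l\Big\|_2^2\le C\sum_l\|Z_l\|_2^2.\tag{B3}$$

The second inequality is the adjoint form of the first.

Factor a string as $P=P_{<l}P_lP_{>l}$. Telescoping gives

$$XP-(-1)^{|P|}PX=\sum_{l:P_l\ne I}(-1)^{|P_{<l}|}P_{<l}(XP_l+P_lX)P_{>l},$$

and the Pauli relations give

$$XP_l+P_lX=2E_l(P_lX)+2P_lE_l(X).$$

Now sum over $P$ with weights $\pi_Pc_{iP}$. The terms containing $E_l(P_lX)$ have the form $\sum_lE_lZ_l$, with $\|Z_l\|_2\le2r^2q\|X\|_2$. By (B3), their image under $\mathcal P$ has norm at most $\omega\|X\|_2$.

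In the other terms, the Pauli factors permute strings up to phases and change their weights by at most $|P|$. Their image under $\mathcal P$ therefore has norm at most

$$2r^2\sum_l\|\mathcal PE_lX\|_2\sum_{P:P_l\ne I}\pi_P\lambda^{-|P|}\le Cr^2\sqrt N\,q\,e^{qN/\lambda}\|X\|_2\le\omega\|X\|_2.$$

This proves (B2).

**Using orthonormality.** Put $\mathcal L(y)=\mathcal P(|y\rangle\langle\psi|)$ and $A=I+\sum_iR_iR_i^\dagger$. Equation (B2) implies

$$\|\mathcal P(|y\rangle\langle\phi_i|)-\mathcal L(R_iy)\|_2\le\omega\|y\|.\tag{B4}$$

Apply (B4) to each $R_i^\dagger y$ and sum. Since the $\phi_i$ are orthonormal and $\mathcal P$ is a contraction,

$$\|\mathcal L(Ay)\|_2\le\|y\|+(1+r\omega)\Big(\sum_i\|R_i^\dagger y\|^2\Big)^{1/2}\le3\langle y|A|y\rangle^{1/2}.$$

Taking $y=A^{-1}R_iv$ gives

$$\sum_i\|\mathcal L(R_iv)\|_2^2\le9\Big\|\sum_iR_i^\dagger A^{-1}R_i\Big\|.$$

Two independent strings drawn from $\pi$ have intersecting supports with probability at most $Nq^2$. Any two of the $R_i$ and their adjoints therefore have a commutator of norm at most $2r^4Nq^2$. Moreover, $\|R_i\|\le r^2$, $\|A^{-1}\|\le1$ and $[X,A^{-1}]=-A^{-1}[X,A]A^{-1}$.

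It follows that $\sum_iR_i^\dagger A^{-1}R_i$ is within $\omega$ of $A^{-1}\sum_iR_iR_i^\dagger=I-A^{-1}$, so its norm is at most two. Together with (B4), this proves (B1). ∎

## Appendix C: Preparation of the Starting State

Here we prove Proposition 6. The protocol filters many candidates in superposition, using one shared batch of copies.

Fix $\vartheta$ by $\vartheta^{\beta-3/4}=1/100$, and take $g,G,G_0$ from Section 6.2. For bounded $N$ the state $I/2^N$ suffices, so assume $\mu\ge\lambda$. Put $t=\|G\|$ and $T=G/t$. By (7),

$$t\ge0.99\,\vartheta^{3/4},\qquad \|G-G_0\|\le t/99,\qquad T\succeq-I/99,\qquad \|T\|_2^2\le C.$$

In particular, $T$ has a unit eigenvector $\chi$ with eigenvalue one. By (3), $\rho=\mathcal D_{\lambda/\mu}(G_0)\succeq s^NG_0$. Hence $\langle\chi|\rho|\chi\rangle\ge cs^N$.

**The candidates.** The map $\Phi_g/L_g^2$ is implemented with one noisy copy by the Kraus operator $J_g/L_g$. Complete it to a channel $\Psi$ by outputting $I/2^N$ on failure. By (6), $\|\Psi(Y)\|\le2h^N\,\mathrm{Tr}\,Y$ for $Y\succeq0$. The state

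$$\sigma=\sum_{l\ge0}2^{-l-1}\Psi^l(\rho)$$

can be prepared using two copies on average. It satisfies

$$\sigma\succeq\rho/2,\qquad \Psi(\sigma)\preceq2\sigma,\qquad \|\sigma\|\le2h^N.$$

Let $F_j=\mathrm{Tr}(\sigma T^{2j})$. Every $F_j$ is at least $\langle\chi|\sigma|\chi\rangle$, and hence at least a known number $F_*=cs^N\le1/2$. Set $k=\lceil\log_2(1/F_*)\rceil=O(N)$ and $F=F_k$. Since $F\ge2^{-k}$, Jensen's inequality gives

$$F_{k-j}\le2^jF\quad(0\le j\le k),\qquad F_{k+1}\ge F/2.\tag{C1}$$

By (2), we also have $h^{2N}\le CF$.

Fix a small constant $\epsilon_0$ and put $\epsilon=\epsilon_0/k$. Using $O(k\kappa_1^N/\epsilon_0)$ copies, the rescaled estimator $\hat T=\hat G/t$ is $\epsilon$-diffuse and satisfies $\Xi(Y)\preceq\epsilon\Psi(Y)$ for $Y\succeq0$. Let $\hat\Pi=\hat T_k\cdots\hat T_1$. Both $\hat\Pi$ and its adjoint are $2\epsilon_0$-diffuse.

Prepare $\ell=\lceil1/(\epsilon_0F_*)\rceil$ independent candidates in the state $\sigma$. Let $\Omega$ be a product purification of the candidates and the batch. Define

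$$V=\frac1{\sqrt\ell}\sum_{j=1}^{\ell}|j\rangle\otimes\hat\Pi^{(j)},\qquad \Theta=\frac1{\sqrt\ell}\sum_{j=1}^{\ell}|j\rangle\otimes(T^k)^{(j)}\Omega.$$

The superscript $(j)$ makes candidate $j$ the work register. All $\hat\Pi^{(j)}$ use the same batch. We have $\|\Theta\|^2=F$, and we claim that

$$\|V\Omega-\Theta\|^2\le C\epsilon_0F,\qquad \|V^\dagger\Theta-F\Omega\|^2\le C\epsilon_0F^2.\tag{C2}$$

**The first estimate.** Its left side is the sum of the traces of the words of $\hat\Pi$ applied to $\sigma$. Consider words with $j\ge1$ noise letters.

At most $j+1$ of them have all their mean letters consecutive. Since $\Psi(\sigma)\preceq2\sigma$, each contributes at most $(2\epsilon)^jF_{k-j}\le(4\epsilon)^jF$. Summing over $j$ gives at most $C\epsilon_0F$.

Every other word has at least two separate runs of mean letters. Applying (5) at the start of two such runs bounds its trace by $C\epsilon^jh^{2N}$. These words sum to at most $C((1+\epsilon)^k-1)h^{2N}\le C\epsilon_0F$.

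**The second estimate.** Let $A_j=(\hat\Pi^\dagger T^k)^{(j)}$, so that $V^\dagger\Theta=\ell^{-1}\sum_jA_j\Omega$. Averaging $A_j$ over candidate $j$ gives the batch operator

$$\bar A=\mathrm{Tr}_{\rm work}[T^k\sigma\hat\Pi^\dagger].$$

The vector $\bar A\Omega$ is the projection of $A_j\Omega$ onto the initial purified state of candidate $j$. The vectors $(A_j-\bar A)\Omega$ are therefore mutually orthogonal. Each has squared norm at most $\|A_j\Omega\|^2\le2F$. Their average has squared norm at most $2F/\ell\le2\epsilon_0F^2$.

Next, $(\bar A-F)\Omega=\mathrm{Tr}_{\rm work}[T^k\sigma(\hat\Pi^\dagger-T^k)]\Omega$. Diffuseness gives $\|\langle u|(\hat\Pi^\dagger-T^k)|v\rangle\Omega\|^2\le2\epsilon_0h^N$ for unit vectors $u,v$. A singular value decomposition of $T^k\sigma$ then yields

$$\|(\bar A-F)\Omega\|^2\le2\epsilon_0h^N\|T^k\sigma\|_1^2\le2\epsilon_0h^N\|T\|_2^2\,\|\sigma\|\,F_{k-1}\le C\epsilon_0F^2.$$

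This proves (C2).

**The physical operation.** Let $U$ be the partial isometry in the polar decomposition of $V$. It does not depend on the positive scalar $t$, and hence does not depend on $\psi$. Put

$$\mathbf V=\begin{pmatrix}0&V^\dagger\\V&0\end{pmatrix},\qquad y=\begin{pmatrix}\Omega\\ \Theta/\sqrt F\end{pmatrix}.$$

Equation (C2) gives $\|(\mathbf V-\sqrt F)y\|\le C\sqrt{\epsilon_0F}$. The off-diagonal blocks of $\operatorname{sgn}\mathbf V$ are $U^\dagger$ and $U$. Since $|\operatorname{sgn}x-1|\le2|x-\sqrt F|/\sqrt F$ for real $x$,

$$\|U\Omega-\Theta/\sqrt F\|\le C\sqrt{\epsilon_0}.$$

Choose $\epsilon_0$ to make this at most $1/5$.

Apply a channel having $U$ as a Kraus operator, measure $j$, and keep candidate $j$. On the complementary outcome, output any state. Call the resulting state $\tau'$. By (C1),

$$\mathrm{Tr}(\tau'T^2)\ge\big(\sqrt{F_{k+1}/F}-1/5\big)^2\ge1/4.$$

Since $T^2\preceq T+2I/99$, we have $\mathrm{Tr}(\tau'G_0)\ge t(1/4-3/99)\ge t/5$.

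Finally, apply the channel $\mathcal D_\mu$. It is self-adjoint, so $\tau=\mathcal D_\mu(\tau')$ satisfies

$$\langle\psi|\tau|\psi\rangle=\mathrm{Tr}(\tau'G_0)\ge t/5.$$

To fix the number of copies, abort if preparing the candidates would use more than $C\ell$ of them. For large enough $C$, Markov's inequality shows that this lowers the fidelity by at most $t/10$. The total cost is $O(N^2\kappa_1^N+s^{-N})=O(\kappa^N)$. ∎
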